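# Image Restoration with Non-Convex Levelable Energies: Exact Minimization with Logarithmically Many Image-Sized Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** With convex data terms, total variation restoration of an image with $n$ pixels and $L$ grey levels is solved exactly by $O(\log L)$ minimum cuts of size $O(n)$. With non-convex data terms or levelable priors, the known exact methods need a graph with about $nL$ nodes. We show that this factor $L$ is needed only exceptionally. We give a dichotomy algorithm that always returns a global minimizer after $O(\log L)$ cuts. For every observed image, its graphs have $O(n)$ nodes for most values of one scalar parameter of the model. For speckle noise this parameter is the regularization weight itself. For Gaussian noise with a smooth levelable prior it is the brightness offset, and for impulsive noise it is an asymmetry of the outlier penalty. In two dimensions, Gaussian noise alone saves a power of $L$ at every parameter value. Under the Orthogonal Vectors hypothesis, no algorithm avoids exceptional instances. The method extends to smooth non-levelable priors.

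**Keywords:** total variation, levelable functions, non-convex data terms, graph cuts, dichotomy, smoothed analysis

## 1. Introduction

Many restoration models ask for a minimizer of

$$E(u)=\sum_s g_s(u_s)+\sum_{(s,t)}\big|\phi_{st}(u_s)-\phi_{st}(u_t)\big|,\qquad u_s\in\{0,\dots,L\},\tag{1}$$

where the data terms $g_s$ are arbitrary and the functions $\phi_{st}$ are non-decreasing. These are the *levelable* energies of Darbon and Sigelle [12]. Linear functions $\phi_{st}$ give total variation (TV).

For TV with convex data terms, each level set of the solution can be computed separately. A dichotomy on the grey levels then gives an exact minimizer with $O(\log L)$ cuts of the size of the image [9, 11, 16]. This fails for impulsive noise, for speckle [4], for heavy-tailed noise and for non-linear $\phi_{st}$. Exact minimization remains possible, but the constructions of Ishikawa [18] and of [12] couple all levels in one graph with $nL$ nodes, where $n$ is the number of pixels.

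Much later work addresses this factor $L$. Denis *et al.* [13] found the exact graph too large for radar images and designed an approximate method. Continuous lifting [22], narrow bands [8] and sublabel-accurate schemes [20, 21] are effective in practice, but we know of no guarantee of exactness at sublinear cost in $L$ for any of them. The memory-efficient method of [3] keeps order $L$ numbers per edge. Almost-linear maximum flow [10] gives time $(nL)^{1+o(1)}$. The general algorithms for continuous submodular functions [5, 6, 7] depend polynomially on the inverse of the precision.

We prove that the complexity of the convex case is in fact the typical complexity of the non-convex case.

First we replace convexity by a condition on one-parameter families of energies, which we call *sweeps*. Every energy (1) belongs to a sweep. At each resolution, a sweep provides two coarse problems whose minimizers enclose the exact minimizer at every pixel. This yields an exact dichotomy algorithm (Theorem 1).

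Then we show that the enclosure contains a bounded number of coarse levels per pixel, on average, for most members of any sweep (Theorem 2). For instance, *for every speckled image and most values of the regularization weight, the non-convex TV model is minimized exactly by $O(\log L)$ cuts with $O(n)$ nodes* (Theorem 3). The constant depends on the dynamic range and on the proportion of weights excluded. It does not depend on $L$ or on the image.

Last we study fixed parameter values. Independent Gaussian noise on a two-dimensional image already makes the expected size sublinear in $L$ (Theorem 4), while the factor $L$ is conditionally unavoidable in the worst case (Theorem 5).

Several ingredients are classical. The comparison of minimizers is due to Topkis [25], and auxiliary submodular problems were used to exclude labels by Kovtun [19]. Parametric maximum flow [15] also exploits monotone families, but would work here on the full graph. Bounding the increments of a monotone quantity at most parameter values is the idea of Struwe's monotonicity trick [24], and our point of view is that of smoothed analysis [23].

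Section 2 fixes notation and Section 3 introduces sweeps. Section 4 presents the algorithm and its analysis. Section 5 treats non-levelable priors. The longer proofs are gathered in the Appendix.

## 2. Recalls

Let $S$ be a set of $n$ sites, with a neighborhood graph of maximum degree $\Gamma$. An image is an element of $\{0,\dots,L\}^S$. Images are ordered pointwise, and $[a,b]$ is the set of images between $a$ and $b$. We use the upper level sets $u^\lambda=\{s:u_s\ge\lambda\}$. By a *levelable energy* we mean, up to an additive constant,

$$E(u)=\sum_{\lambda=1}^{L}\omega_\lambda F^\lambda(u^\lambda),\qquad F^\lambda(X)=\sum_{s\in X}\delta_s(\lambda)+\sum_{(s,t)}R_{st}(\lambda)\,|\mathbb 1_X(s)-\mathbb 1_X(t)|,\tag{2}$$

with $\omega_\lambda>0$ and $R_{st}\ge0$. Energy (1) has this form with $\omega_\lambda=1$, $\delta_s(\lambda)=g_s(\lambda)-g_s(\lambda-1)$ and $R_{st}(\lambda)=\phi_{st}(\lambda)-\phi_{st}(\lambda-1)$. The weights $\omega_\lambda$ allow unequally spaced grey values.

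Such an energy is submodular: $E(u\wedge u')+E(u\vee u')\le E(u)+E(u')$. It therefore has a least minimizer on every box $[a,b]$, which we denote by $\operatorname{lm}(E;a,b)$.

For functions of images or of sets, we write $E\preceq E'$ when $E'-E$ is non-increasing. Thus $E'$ favors brighter images than $E$.

**Lemma 1** (Topkis [25]). *Let $E\preceq E'$, with at least one of the two submodular, and let $a\le a'$ and $b\le b'$. Then $\operatorname{lm}(E;a,b)\le\operatorname{lm}(E';a',b')$ whenever both exist.*

*Proof.* Call these minimizers $u$ and $u'$. We have $u\wedge u'\in[a,b]$ and $u\vee u'\in[a',b']$. If $E$ is submodular, then
$$E(u\wedge u')-E(u)\le E(u')-E(u\vee u')\le E'(u')-E'(u\vee u')\le0 .$$
If $E'$ is submodular, replace the second expression by $E'(u\wedge u')-E'(u)$. In both cases $u\wedge u'$ minimizes $E$ on $[a,b]$, so $u\le u'$. □

Suppose the levels $1,\dots,L$ are partitioned into intervals, called *blocks*. An image is *aligned* if $u^\lambda$ is constant on each block. The graph in the next lemma is that of [12], with one node per block.

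**Lemma 2.** *Assume that $F^\lambda$ depends only on the block of $\lambda$, and that $a\le b$ are aligned. Then $\operatorname{lm}(E;a,b)$ is aligned. It is given by a minimum cut in a graph with one non-terminal node for each pair $(s,J)$ such that the block $J$ lies in $(a_s,b_s]$, and with $O(\Gamma+1)$ arcs per node.*

*Proof.* Let $u=\operatorname{lm}(E;a,b)$ and fix a block $J$. For $\mu\in J$, define $u[\mu]$ by replacing every $u^\lambda$, $\lambda\in J$, with $u^\mu$. The sets remain nested and $u[\mu]\in[a,b]$. The value $E(u)$ is the average of the $E(u[\mu])$ with weights proportional to $\omega_\mu$, so every $u[\mu]$ is a minimizer. Since $u[\max J]\le u$, these two images are equal. Hence $u$ is aligned.

On aligned images of $[a,b]$, the free variables are the indicators $z_{s,J}$ of $u_s\ge\max J$ for the stated pairs. The energy consists of unary terms and non-negative multiples of $|z_{s,J}-z_{t,J}|$. Infinite arcs between consecutive blocks enforce nesting. The minimum cut with the smallest source side gives the least minimizer. □

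## 3. Sweeps of Levelable Energies

### 3.1. A Substitute for Convexity

Level-by-level minimization rests on the relation $F^{\lambda+1}\preceq F^\lambda$. Without convexity, two levels are not comparable. We ask instead that they become comparable after a proportional change of a parameter.

**Definition 1.** A family $(E_\theta)_{\theta\in\mathbb Z}$ of levelable energies with common weights $\omega_\lambda$ is a *sweep* if
$$F_\theta^\lambda\preceq F_{\theta'}^{\mu}\qquad\text{whenever}\quad\theta'-\theta\ge|\lambda-\mu|.\tag{3}$$

We put
$$U(\theta)=\operatorname{lm}(E_\theta;0,L),\qquad m(\theta)=\sum_sU_s(\theta).$$
Taking $\lambda=\mu$ in (3) and applying Lemma 1 shows that $U$ is non-decreasing. So $m$ is non-decreasing, with values in $[0,nL]$.

### 3.2. Two Constructions

**Proposition 1.** *Let $E$ be a levelable energy.*

*(a) Assume that $\omega_\lambda=1$ and that, for some $\kappa>0$ and all $s$ and $\lambda$,*
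$$|\delta_s(\lambda+1)-\delta_s(\lambda)|+\sum_{t\sim s}|R_{st}(\lambda+1)-R_{st}(\lambda)|\le\kappa.\tag{4}$$
*Then $E_\theta(u)=E(u)-\kappa\theta\sum_su_s$ is a sweep.*

*(b) Assume that $R_{st}$ does not depend on $\lambda$. Write $\delta_s=P_s-Q_s$ with $P_s$ and $Q_s$ non-decreasing on $\mathbb Z$. Then the coefficients*
$$\delta_s^\theta(\lambda)=P_s(\lambda-\theta)-Q_s(\lambda+\theta)$$
*define a sweep.*

*Proof.* (a) Adding $s$ to $X$ changes $F^\lambda_\theta(X)$ by $\delta_s(\lambda)-\kappa\theta+\sum_{t\sim s}\pm R_{st}(\lambda)$, where the signs depend only on $X$. Passing from $(\lambda,\theta)$ to $(\mu,\theta')$ adds at most $\kappa|\lambda-\mu|-\kappa(\theta'-\theta)\le0$ to this quantity.

(b) The condition in (3) gives $\mu-\theta'\le\lambda-\theta$ and $\mu+\theta'\ge\lambda+\theta$. Hence $\delta_s^{\theta'}(\mu)\le\delta_s^\theta(\lambda)$. □

Construction (b) slides the convex and concave parts of the data term in opposite directions. It applies to TV with any data term and needs no smoothness.

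## 4. Minimization by Dichotomy

### 4.1. The Algorithm

To minimize the member $E_\theta$ of a sweep, start from $a=0$ and $b=L$. For $\Delta=2^{\lceil\log_2L\rceil},\dots,4,2,1$, perform the following stage.

1. Partition the levels into consecutive blocks of length $\Delta$, the last one possibly shorter. Put $r=\lfloor\Delta/2\rfloor$. Choose a middle level in each block and let $c(\lambda)$ be the one in the block of $\lambda$, so that $|c(\lambda)-\lambda|\le r$.
2. Define
$$E^\pm(u)=\sum_\lambda\omega_\lambda F^{c(\lambda)}_{\theta\pm r}(u^\lambda).$$
3. Compute $a'=\operatorname{lm}(E^-;a,b)$ and $b'=\operatorname{lm}(E^+;a,b)$. Replace $(a,b)$ by $(a',b')$.

The output is $a$. Each partition refines the previous one, so $a$ and $b$ stay aligned and Lemma 2 applies in step 3.

Let $N_\Delta(\theta)$ be the number of nodes of the graphs at stage $\Delta$. Building them takes $O(n+\Gamma N_\Delta)$ operations, provided a coefficient or the total weight of a block can be evaluated in constant time. The full graph is not built in advance.

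**Theorem 1.** *For every sweep and every $\theta$, the algorithm returns the global minimizer $U(\theta)$ after at most $2\lceil\log_2L\rceil+1$ minimum cuts. Stage $\Delta$ ends with*
$$U(\theta-\Delta)\le a'\le U(\theta)\le b'\le U(\theta+\Delta),\tag{5}$$
*and*
$$N_\Delta(\theta)\le n+\frac{m(\theta+2\Delta)-m(\theta-2\Delta)}{\Delta}.\tag{6}$$

*Proof.* Since $|c(\lambda)-\lambda|\le r\le\Delta-r$, condition (3), applied at each level, gives
$$E_{\theta-\Delta}\preceq E^-\preceq E_\theta\preceq E^+\preceq E_{\theta+\Delta}.\tag{7}$$
Assume inductively that $a\le U(\theta)\le b$. Then $U(\theta)=\operatorname{lm}(E_\theta;a,b)$, and Lemma 1 gives the two inner inequalities of (5).

Since $U(\theta+\Delta)\ge U(\theta)\ge a$, we have $U(\theta+\Delta)=\operatorname{lm}(E_{\theta+\Delta};a,L)$. This is at least $b'$ by Lemma 1. In the same way $U(\theta-\Delta)=\operatorname{lm}(E_{\theta-\Delta};0,b)\le a'$.

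For $\Delta=1$ we have $E^\pm=E_\theta$, so one cut suffices and it returns $U(\theta)$.

The first stage has $n$ nodes. At a later stage, site $s$ has at most $1+(b_s-a_s)/\Delta$ nodes, and (5) for the preceding stage $2\Delta$ gives (6). □

A coarse minimizer need not be close to the exact one. By (5), however, the enclosure can be wide only where the minimizer itself moves far under a small change of $\theta$.

### 4.2. On the Size of the Graphs

We always have $N_\Delta\le n\lceil L/\Delta\rceil$, so all the graphs together have $O(nL)$ nodes. But each pixel crosses each level at most once along a sweep, and this gives our main estimate.

**Theorem 2.** *For every sweep and every stage $\Delta$,*
$$\sum_{\theta\in\mathbb Z}\big(N_\Delta(\theta)-n\big)^+\le4nL.$$
*Moreover, let $K>0$. For all but at most $8L/K$ integers $\theta$, every graph built by the algorithm has at most $(1+K)n$ nodes.*

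Appendix A contains the proof. In particular, over any $L$ consecutive members of any sweep, the average graph has at most $5n$ nodes. Nothing is assumed about the image, the neighborhood system or the strength of the regularization.

### 4.3. Speckle, Smooth Models and Impulsive Noise

It remains to identify $\theta$ in concrete models. In each of the following, a real parameter ranges over an interval $I$, and we define a constant $\Lambda$.

**Speckle.** The grey values are $x_\lambda=x_0e^{\varepsilon\lambda}$ with $x_0,\varepsilon>0$, and the data satisfy $v_s\in[x_0,x_L]$. The energy is
$$\sum_s\Big[\Big(\frac{v_s}{x_{u_s}}\Big)^p+p\ln x_{u_s}\Big]+\beta\sum_{(s,t)}w_{st}|x_{u_s}-x_{u_t}|,\tag{8}$$
with $w_{st}\ge0$. Here $p=1$ for intensities [4] and $p=2$ for amplitudes [13]. The parameter is $\ln\beta\in I$, where $|I|\le\ln(x_L/x_0)$, and
$$\Lambda=3+4\ln(x_L/x_0)/|I|.$$

**Smooth models.** The energy is $E(u)-\tau\sum_su_s$, where $E$ has the form (1) and satisfies (4). The parameter is $\tau\in I$, and
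$$\Lambda=\kappa L/|I|.$$
This covers Cauchy noise, mixtures of Gaussian and uniform noise, and all smooth levelable priors. For the Gaussian data term $(u_s-v_s)^2/2$, the parameter is the brightness offset $v\mapsto v+\tau$. If one samples a fixed energy with $C^2$ functions $g_s,\phi_{st}$ on $[0,1]$ and a fixed interval of tilts, then $\kappa$ scales as $L^{-2}$ and $|I|$ as $L^{-1}$. So $\Lambda$ does not depend on $L$.

**Impulsive noise.** The data satisfy $v_s\in\{0,\dots,L\}$ and the energy is
$$\sum_sj_s\big[(1+\alpha)\mathbb 1_{u_s<v_s}+(1-\alpha)\mathbb 1_{u_s>v_s}\big]+\beta\sum_{(s,t)}w_{st}|u_s-u_t|.\tag{9}$$
The model of [12] has $\alpha=0$ and constant $j_s$. Let $0<T\le L$ be such that each site has either $j_s=0$ or $j_s>T\beta\sum_tw_{st}$. Thus $T$ is a contrast up to which an isolated observation is kept, and $T/L$ measures it relative to the grey scale. The parameter is $\alpha\in I\subset[-1,1]$, and
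$$\Lambda=1+2L/(T|I|).$$

**Theorem 3.** *In each of these three models, for every observed image and every parameter value in $I$, a global minimizer is computed with at most $2\lceil\log_2L\rceil+3$ minimum cuts. If the parameter is uniform in $I$, each graph has at most $(1+4\Lambda)n$ nodes on average. For every $\xi\in(0,1)$, outside a fraction $\xi$ of $I$, all the graphs have at most*
$$(1+8\Lambda/\xi)\,n$$
*nodes.*

Appendix B contains the proof. The algorithm is deterministic and does not perturb the problem it is given. Only its cost depends on the parameter being typical.

For fixed $\Gamma$, $\Lambda$ and $\xi$, the graphs occupy $O(n)$ numbers. With polynomially bounded integer capacities, the maximum flow algorithm of [10] gives total time $n^{1+o(1)}\log L$, instead of $(nL)^{1+o(1)}$.

### 4.4. The Effect of the Noise Alone

Can a clean image make a prescribed parameter value exceptional in spite of the noise? By (6), a small uniform field would then have to move the minimizer by a large amount, as at a first-order phase transition. In two dimensions, random fields round such transitions [17, 2]. For the homogeneous Ising model, quantitative forms are due to Aizenman and Peled [1] and to Ding and Xia [14]. We need a form that is uniform in the number of levels and in the underlying image.

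**Theorem 4.** *Let $S\subset\mathbb Z^2$, with 4- or 8-connectivity. Let $E$ have the form (1) and satisfy (4), with $R_{st}\le\beta$ for some $\beta>0$. Let the $h_s$ be independent $\mathcal N(0,\sigma^2)$ variables. Minimize $E(u)-\sum_sh_su_s$ using the sweep of Proposition 1(a), at $\theta=0$. Then at every stage*
$$\mathbb E\,N_\Delta\le n+2nL\,(\kappa/\beta)^\gamma,$$
*where $\gamma\in(0,1)$ depends only on $\beta/\sigma$, and $\gamma\to1$ as $\beta/\sigma\to0$.*

Appendix C contains the proof. The theorem applies to the data term $(u_s-v_s)^2/2$ when $v$ is any clean image plus the noise $h$. If the quantization of a fixed model is refined, $\beta$ and $\sigma$ grow like $L$ while $\kappa$ stays bounded. The expected size is then $O(nL^{1-\gamma})$. Our exponent is very small unless $\beta/\sigma$ is small, so this is an asymptotic statement only.

### 4.5. Notes on the Worst Case

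The Orthogonal Vectors problem asks whether two sets of $k$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one vector from each set. The Orthogonal Vectors hypothesis says that no algorithm solves it in time $k^{2-\epsilon}d^{O(1)}$ with $\epsilon>0$. It follows from the Strong Exponential Time Hypothesis [26].

**Theorem 5.** *Consider (9) with $\alpha=0$, $\Gamma\le3$, $T=L/6$ and polynomially bounded integers $j_s,w_{st}$. Under the Orthogonal Vectors hypothesis, no algorithm finds a minimizer in time $O((nL)^{1-\epsilon})$ with $\epsilon>0$. This holds even if the algorithm may choose $\beta\in[1,2]$ itself.*

Appendix D contains the proof. By Theorem 3, the same instances need only $O(n)$ nodes for most $\alpha$. So the exceptional set cannot be removed. Also, for impulsive noise, unlike speckle, a typical $\beta$ is not enough.

## 5. Extension to Smooth Non-Levelable Energies

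Let $L$ be a power of two and consider
$$E(u)=H(u)+\sum_{(s,t)}w_{st}|u_s-u_t|,$$
where $H$ is any submodular function. Write $\partial_sH(u)=H(u+e_s)-H(u)$, where $e_s$ is the unit vector of site $s$. We assume that, wherever these differences are defined,
$$|\partial_sH(u)-\partial_sH(u')|\le\kappa\|u-u'\|_\infty.\tag{10}$$

Put $E_\theta(u)=E(u)-\kappa\theta\sum_su_s$. We modify stage $\Delta$ as follows. Among the images of $[a,b]$ whose values are multiples of $\Delta$, let $a'$ be the least minimizer of $E_{\theta-(\Delta-1)}$ and $b'$ that of $E_{\theta+(\Delta-1)}$. Each is a submodular minimization over $N_\Delta=\sum_s(b_s-a_s)/\Delta$ nested binary variables.

**Theorem 6.** *The modified algorithm returns the least global minimizer of $E_\theta$. The conclusions of Theorem 2 hold for $N_\Delta$, with $8nL$ and $16L/K$ in place of $4nL$ and $8L/K$.*

Appendix E contains the proof. For smooth data terms and smooth convex priors, such as quadratic or Huber priors, each stage consists of two cuts [18]. For most tilts, in the sense of Theorem 3, the graphs have $O(n)$ nodes and $O(\Gamma nL)$ arcs, against $nL$ nodes and $O(\Gamma nL^2)$ arcs in [18].

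More generally, consider a submodular function on $[0,1]^n$ whose gradient is Lipschitz in the maximum norm. For most tilts, it is minimized exactly on a dyadic grid of mesh $\epsilon$ by $O(\log(1/\epsilon))$ submodular minimizations over $O(n)$ binary variables.

## 6. Conclusion

Dichotomy on the grey levels does not require convexity. Two biased coarse problems enclose the global minimizer, and monotonicity in one parameter makes the enclosure narrow for most values of that parameter. Non-convex levelable energies then cost $O(\log L)$ image-sized cuts, although their worst-case cost is conditionally linear in $L$.

The results are theoretical and we report no experiments. Two questions remain open. We do not know whether the factor $L^{1-\gamma}$ of Theorem 4 can be made polylogarithmic for every $\beta/\sigma$. Also, the priors $|u_s-u_t|^q$ with $1<q<2$ have unbounded curvature, and Theorem 6 gives them no bound independent of $L$.

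## Appendix

### A. Proof of Theorem 2

In the sum over $\theta$ of $m(\theta+2\Delta)-m(\theta-2\Delta)$, each increment $m(i+1)-m(i)$ occurs $4\Delta$ times. These increments are non-negative and add up to at most $nL$. With (6), this proves the first claim.

The second claim uses the covering argument of the Hardy–Littlewood maximal inequality. Let $B$ be any finite set of integers $\theta$ for which some stage $\Delta$ has $N_\Delta(\theta)>(1+K)n$. Attach to each of them the real interval $I_\theta=[\theta-2\Delta,\theta+2\Delta]$. By (6), the increase of $m$ over $I_\theta$ exceeds $Kn|I_\theta|/4$.

Take a minimal subfamily of these intervals with the same union. No point belongs to three of them, since one of the three would be covered by the other two. The increases of $m$ over the subfamily therefore add up to at most $2nL$. So the union has length at most $8L/K$. It contains the disjoint intervals $(\theta-\frac12,\theta+\frac12)$ for $\theta\in B$, whence $|B|\le8L/K$. □

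### B. Proof of Theorem 3

For each model we choose a step $c>0$ and write the parameter as $\pi_0+c\theta$. Here $\pi_0\in[\min I,\min I+c)$ and $\theta\in\{0,\dots,\Theta\}$, with $\Theta=\lfloor|I|/c\rfloor$. For each $\pi_0$ we construct a sweep on labels $\{0,\dots,L'\}$ whose member $\theta$ solves the problem with parameter $\pi_0+c\theta$. The number $L'\le2L$ does not depend on $\pi_0$.

Theorem 1 then gives exactness and the number of cuts. Integrating Theorem 2 over $\pi_0$ gives
$$\mathbb E\,N_\Delta\le n+\frac{4nL'c}{|I|},\qquad\mathbb P\Big(\max_\Delta N_\Delta>(1+K)n\Big)\le\frac{8L'c}{K|I|}.$$
It suffices to check that $L'c/|I|\le\Lambda$ and to take $K=8\Lambda/\xi$.

*Smooth models.* Apply Proposition 1(a) to $E-\pi_0\sum_su_s$, with $c=\kappa$ and $L'=L$.

*Speckle.* Put $\nu=1+2/p\in\{2,3\}$, $c=(\nu+1)\varepsilon$ and $L'=L+\nu\Theta$. Since $|I|\le\varepsilon L$, we have $L'\le2L$. Extend $x_\lambda=x_0e^{\varepsilon\lambda}$ to all integers and define
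$$E_\theta(u)=\sum_s\Big[e^{(p+1)\varepsilon\theta}\Big(\frac{v_s}{x_{u_s}}\Big)^p+e^{-\varepsilon\theta}p\ln x_{u_s}\Big]+e^{\pi_0}\sum_{(s,t)}w_{st}|x_{u_s}-x_{u_t}|.$$
With $\omega_\lambda=x_\lambda-x_{\lambda-1}$, this has the form (2). The $R_{st}$ are constant, and
$$\delta^\theta_s(\lambda)=Ae^{-\varepsilon(\lambda+\theta)}-B_se^{-(p+1)\varepsilon(\lambda-\theta)}$$
for positive constants $A$ and $B_s$. It is a sweep by Proposition 1(b).

Substitute $u=y+\nu\theta$, which multiplies all grey values by $e^{\nu\varepsilon\theta}$. Since $p\nu=p+2$, the function $e^{\varepsilon\theta}E_\theta$ becomes, up to a constant, the energy (8) of $y$ with $\ln\beta=\pi_0+c\theta$. The range of each $y_s$ contains $\{0,\dots,L\}$.

Clipping a minimizer to $\{0,\dots,L\}$ does not increase the TV. It does not increase the data terms either, because they decrease below $v_s$ and increase above it. We thus obtain a minimizer of (8). Finally $L'c/|I|\le(\nu+1)\varepsilon L/|I|+\nu\le\Lambda$.

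*Impulsive noise.* Let $q(y)=\frac12(|y-T|+|y+T|)-T$, a convex function. For $|\alpha|\le1$,
$$G_\alpha(y):=|y|-q(y+\alpha T)=\begin{cases}\min(|y|,(1-\alpha)T)&\text{if }y\ge0,\\ \min(|y|,(1+\alpha)T)&\text{if }y\le0.\end{cases}$$
Replace the data term of (9) by $(j_s/T)\,G_\alpha(u_s-v_s)$, which is no larger. Consider a minimizer of the new energy on any label interval containing $\{0,\dots,L\}$.

Suppose the two data terms differ at some site $s$. Then $j_s>0$, $u_s\ne v_s$, and the new term equals $j_s|u_s-v_s|/T$. Resetting $u_s$ to $v_s$ lowers the new energy, because $j_s/T>\beta\sum_tw_{st}$. This is a contradiction. So the minimizer also minimizes (9) on that interval, and clipping it to $\{0,\dots,L\}$ does not increase (9).

Now take $c=2/T$ and $L'=L+\Theta\le2L$. The data terms
$$x\mapsto\frac{j_s}{T}\Big[|x-\theta-v_s|-q(x+\theta-v_s+\pi_0T)\Big]=\frac{j_s}{T}\,G_{\pi_0+c\theta}(x-\theta-v_s)$$
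define a sweep by Proposition 1(b). Its member $\theta$ is the modified problem translated by $\theta$. Finally $L'c/|I|\le2L/(T|I|)+1=\Lambda$. □

### C. Proof of Theorem 4

For a field $h\in\mathbb R^S$, let $V(h)$ be the least minimizer of $E(u)-\sum_sh_su_s$. It is non-decreasing in $h$ by Lemma 1. For $\eta>0$ put
$$\rho(\eta)=\mathbb E\sum_s\big[V_s(h+\eta)-V_s(h-\eta)\big]\le nL.$$
We prove that
$$\rho(\eta)\le nL(\eta/\beta)^\gamma.\tag{11}$$
The theorem follows, because (6) gives $\mathbb EN_\Delta\le n+\rho(2\kappa\Delta)/\Delta$. As in [1, 14], we compare the volume gain from shifting the field with a boundary cost.

*Step 1: an exchange inequality.* Let $f,f'$ be two fields with $f'\ge f+\chi$ on a set $A\subset S$, where $\chi>0$. Put $u=V(f)$, $u'=V(f')$ and $z=(u-u')^+$. We claim that
$$\chi\sum_{s\in A}z_s\le2\beta\sum_{s\in A,\ t\notin A,\ t\sim s}z_t.\tag{12}$$
On $A$ only, replace $u$ by $u\wedge u'$ and $u'$ by $u\vee u'$. By optimality, the sum of the two energies cannot decrease. We bound its change term by term.

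- The terms $g_s$ are merely exchanged.
- The field terms decrease by at least $\chi\sum_Az_s$.
- Edges inside $A$ do not increase the sum, by submodularity.
- An edge from $s\in A$ to $t\notin A$ is affected only at levels $\lambda\in(u'_s,u_s]$. At such a level it changes by $2R_{st}(\lambda)(\mathbb 1_{u_t\ge\lambda}-\mathbb 1_{u'_t\ge\lambda})$. Its total increase is at most $2\beta z_t$.

This proves (12).

Let $Q$ be a square of side $\ell$, and let $Q_i$ be its enlargement by $i$ in the maximum norm. Put $Q^*=Q_\ell$. All these sets are understood as intersected with $S$. Assume that $f'\ge f+\chi$ on $Q^*$. A site outside a square has at most three neighbors in it. Summing (12) over $A=Q_0,\dots,Q_{\ell-1}$ therefore gives
$$\sum_Qz_s\le\frac{6\beta}{\chi\ell}\sum_{Q^*\setminus Q}z_s.\tag{13}$$

*Step 2: shifting the field near one tile.* Let $\zeta=\min(1/2,(\beta/\sigma)^{1/3})$ and $0<\eta\le\beta$. Put
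$$\eta'=(3+\zeta)\eta,\qquad\ell=\Big\lceil\frac{48\beta}{\zeta^2\eta}\Big\rceil,\qquad d=V(h+\eta)-V(h-\eta).$$
Tile the plane with squares of side $\ell$. For a tile $Q$, let $\psi=(2+\zeta)\eta\,\mathbb 1_{Q^*}$ and define
$$Y(h)=\sum_Qd_s-\frac\zeta8\sum_{Q^*\setminus Q}d_s,$$
$$A^-(h)=\sum_Q\big[V_s(h-\eta)-V_s(h-\eta')\big],\qquad A^+(h)=\sum_Q\big[V_s(h+\eta')-V_s(h+\eta)\big].$$
We claim that
$$Y(h)\le A^-(h+\psi)\qquad\text{and}\qquad Y(h)\le A^+(h-\psi).\tag{14}$$

For the first inequality, apply (13) with $f=h+\eta$, $f'=h+\psi-\eta$ and $\chi=\zeta\eta$. Since $f'\ge h-\eta$ everywhere, we have $z\le d$. Hence $\sum_Qz_s\le(\zeta/8)\sum_{Q^*\setminus Q}d_s$. Moreover
$$V(h+\eta)\le V(h+\psi-\eta)+z,\qquad V(h-\eta)\ge V(h+\psi-\eta').$$
Subtracting and summing over $Q$ gives the claim.

For the second inequality, take $f=h-\psi+\eta$ and $f'=h-\eta$. Again $z\le d$, now because $f\le h+\eta$. Conclude in the same way from
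$$V(h-\eta)\ge V(h-\psi+\eta)-z,\qquad V(h+\eta)\le V(h-\psi+\eta').$$

*Step 3: the cost of the shift.* Since $\ell\eta\le49\beta/\zeta^2$, we have $\|\psi\|_2^2\le81(49\beta/\zeta^2)^2$. This bound does not depend on $\eta$, which is where dimension two is used. Let $\Phi$ be the density of $h$ and put $M=\exp\big(10^5\beta^2/(\zeta^4\sigma^2)\big)$. Then
$$\Phi(h+\psi)+\Phi(h-\psi)=2\Phi(h)\,e^{-\|\psi\|_2^2/(2\sigma^2)}\cosh\frac{\langle h,\psi\rangle}{\sigma^2}\ge\frac2M\Phi(h).$$
Multiply by $\max(Y(h),0)$ and integrate. By (14) and $A^\pm\ge0$, we get
$$\frac2M\,\mathbb EY\le\mathbb EA^-+\mathbb EA^+.$$
Now sum over the tiles. Each site lies in $Q^*\setminus Q$ for eight tiles, so
$$\frac{2(1-\zeta)}{M}\rho(\eta)\le\rho(\eta')-\rho(\eta).$$

Define $\gamma$ by $(3+\zeta)^\gamma=1+2(1-\zeta)/M$. We have shown that $\rho(\eta)\le(3+\zeta)^{-\gamma}\rho((3+\zeta)\eta)$ for $\eta\le\beta$. Iterating until the argument exceeds $\beta$ gives (11), which is trivial for $\eta>\beta$.

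Clearly $0<\gamma<1$. As $\beta/\sigma\to0$ we have $\zeta\to0$ and $M\to1$, so $\gamma\to1$. □

### D. Proof of Theorem 5

Let $a^1,\dots,a^k$ and a set $B$ of $k$ vectors be given in $\{0,1\}^d$. We may assume that no $b\in B$ is zero. We may also assume that all $a^i$ have the same number of ones: append its complement to each $a^i$, and append zeros to each $b$. Put $a^i_0=0$, $a^i_{d+1}=1$ and
$$D=d+4,\qquad M=(k+1)D,\qquad q=kd,\qquad p=q(d+2).$$
The labels are the integers of $[-2M,3M]$, so that $L=5M$ after translation.

Create *hubs* $y_0,\dots,y_{d+1}$ without data terms. The *special values* of hub $y_c$ are $iD+a^i_c$ for $1\le i\le k$. They lie in $[1,M-1]$ and are at least 3 apart.

*Leaves.* For each label $v$, attach to each hub a leaf with datum $v$, edge weight $p$ and $j=2Mp$. If the hub has value $x$, minimizing over this leaf gives $\beta p\,\mu(x-v)$, where
$$\mu(y)=\min(|y|,2M/\beta).$$
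For $\beta\in[1,2]$ the truncation level lies in $[M,2M]$. Hence $\sum_v\mu(x-v)$ is constant for $x\in[0,M]$ and is no smaller at other labels.

For each special value $z$ of the hub, now change the data of its two leaves $z-1$ and $z+1$ to $z$. This adds
$$\beta p\,\big[2\mu(x-z)-\mu(x-z-1)-\mu(x-z+1)\big].$$
The bracket equals $-2$ at $x=z$. It is non-negative at every other label, since $\mu$ is concave on each half-line, and it vanishes for $1\le|x-z|\le M-1$.

Divide the energy by $\beta$ and drop a constant. Each hub then has a potential equal to $-2p$ at its special values and non-negative elsewhere.

*Other edges.* Join $y_0$ to every other hub with weight $q$. For each $b\in B$, with $|b|$ ones, create a site $t_b$ without data term and join it to $y_{d+1}$ with weight $|b|-1$. For each $c$ with $b_c=1$, join $t_b$ to $y_c$ with weight 1, and add 1 to the weight between $y_0$ and $y_c$.

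Call the hubs *consistent with $i$* if $y_c=iD+a^i_c$ for all $c$. In that case let $e=\langle a^i,b\rangle$. An optimal $t_b$ is $iD+1$ or $iD$, so the weights introduced for $b$ cost
$$e+\min(|b|-e,\ |b|-1+e)=|b|-\mathbb 1_{e=0}.$$
The weights $q$ cost at most $q(d+1)$, and this cost does not depend on $i$. In total, the non-leaf edges of a consistent configuration cost at most $q(d+1)+kd=p$.

If some hub is not at a special value, its potential rises by at least $2p>p$. If all hubs are at special values but are not consistent, the weights $q$ alone cost at least $q(D-1)>p$. So for every $\beta\in[1,2]$, every minimizer is consistent with an index $i$ that maximizes the number of $b\in B$ orthogonal to $a^i$. Testing this $a^i$ against $B$ solves the Orthogonal Vectors instance.

*Degree and size.* Replace each hub and each $t_b$ by a path with one site per incident edge. Give the path edges a weight larger than the total weight of all non-path edges. These sites have no data terms, so collapsing a non-constant path to one of its values lowers the energy. Every path is thus constant in a minimizer, and now $\Gamma\le3$.

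Only leaves have $j>0$, and they satisfy $j=2Mp>(L/6)\beta p$. All weights are polynomially bounded, $n=O(kd^2)$ and $L=O(kd)$. An $O((nL)^{1-\epsilon})$ algorithm, with $\epsilon\le1/2$ without loss of generality, would therefore solve Orthogonal Vectors in time $k^{2-2\epsilon}d^{O(1)}$. □

### E. Proof of Theorem 6

Fix $\Delta$. For $0\le i<\Delta$, let $u\langle i\rangle=\Delta\lfloor(u+i)/\Delta\rfloor$, computed at each site. For a function $G$ of images, put
$$\tilde G(u)=\frac1\Delta\sum_{i=0}^{\Delta-1}G(u\langle i\rangle).$$
This is the usual Lovász interpolation of the restriction of $G$ to the coarse grid.

Let $G$ be submodular and let $a,b$ be coarse images. Rounding preserves $[a,b]$, and $\tilde G=G$ on coarse images. So if $u$ minimizes $\tilde G$ on $[a,b]$, every $u\langle i\rangle$ minimizes $G$ among the coarse images of $[a,b]$. Since $u\langle0\rangle\le u$, the least coarse minimizer of $G$ is $\operatorname{lm}(\tilde G;a,b)$.

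The average of $u\langle i\rangle$ over $i$ is $u$, and rounding preserves order. Hence interpolation leaves linear terms and TV unchanged.

Increasing $u_s$ by one changes exactly one of the rounded images, say from $z$ to $z+\Delta e_s$. Thus
$$\partial_s\tilde H(u)=\frac1\Delta\sum_{j=0}^{\Delta-1}\partial_sH(z+je_s).$$
Each $z+je_s$ is within distance $r=\Delta-1$ of $u$ in the maximum norm. So (10) gives $|\partial_s\tilde H-\partial_sH|\le\kappa r$, and therefore
$$E_{\theta-2\Delta}\preceq\tilde E_{\theta-r}\preceq E_\theta\preceq\tilde E_{\theta+r}\preceq E_{\theta+2\Delta}.$$
Each of these comparisons involves a submodular function, so Lemma 1 applies. Using this chain in place of (7), the proof of Theorem 1 gives exactness and
$$N_\Delta(\theta)\le n+\frac{m(\theta+4\Delta)-m(\theta-4\Delta)}{\Delta}.$$
The argument of Appendix A, with intervals twice as long, gives the stated constants. □
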